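# Preference Optimization with Untrusted Ratings: A Certified Algorithm and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating gaps can remove the exponential dependence of offline alignment on the reward range $R$. Algorithms that use them can also be tuned to lose nothing when the ratings are wrong, but the tuning depends on how wrong they are. We ask what a single learner can gain from ratings if it must always keep the single-policy guarantee of ranking-only methods. Consider $N$ rankings, a reward class of log-size $d$, concentrability $C\gtrsim e^R$, and ratings that determine the reward to mean squared error $E$. Under weak or no KL regularization, we show that the minimax suboptimality of such a learner is
$$\sqrt{C\Big(e^{R}\min\Big\{E,\frac dN\Big\}+\frac{e^R+d}{N}\Big)},$$
up to powers of $R$ and $\log\log N$. A learner that trusts the ratings achieves $\sqrt{CE}$. Robustness therefore multiplies the rating error by the same factor $e^R$ that ratings were meant to save. In particular, exact rating gaps on all $N$ training pairs improve on the ranking-only rate by at most $O(\sqrt R)$. Abundant and accurate ratings still help, because they replace the product $e^Rd$ by the sum $e^R+d$. We attain the rate with an algorithm that knows neither $E$ nor $C$, using a one-sided certificate computed from held-out rankings.

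## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) aligns a language model using binary comparisons. Under the Bradley–Terry model, a comparison between responses of very different quality is almost deterministic, so it says little about the size of the difference. For this reason, the standard guarantees contain a factor exponential in the reward range $R$ (Zhu et al., 2023; Zhan et al., 2023; Huang et al., 2024).

Viano et al. (2026) propose to supplement each comparison with a *rating gap*, which reports how much better one response is than the other. They prove two properties of their algorithms RDPO and ML-RDPO. *Acceleration* means that accurate ratings remove the exponential factor. *Robustness* means that inaccurate ratings leave the ranking-only rate intact.

The two properties are obtained with different hyperparameters. The weight on the ratings is set from their true error or variance, and the single-policy guarantees also use the concentrability of the optimal policy. Both quantities depend on the unknown reward. A practitioner with scores from an automatic judge needs one learner that has both properties.

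We show that no such learner exists, and we determine how much acceleration survives. Let $\kappa=1+e^R$, and let $E_{\rm rat}$ be the squared error to which the ratings determine the reward. The table gives the squared suboptimality divided by the comparator's concentrability, up to powers of $R$ and $\log\log N$.

| Learner | Rate |
|---|---|
| Ignores the ratings | $\kappa d/N$ |
| Knows the rating error or the concentrability (Proposition 3.2) | $\min\{E_{\rm rat},\ \kappa d/N\}$ |
| Knows neither and is robust (Corollary 4.3, matching bounds) | $\kappa\min\{E_{\rm rat},\ d/N\}+(\kappa+d)/N$ |

**Theoretical Contributions.** Theorem 4.2 shows that every term of the last row is necessary for every robust learner. With one rating per comparison we have $E_{\rm rat}\ge d/N$, so the last row equals the first and the exponential improvement disappears. Theorem 4.4 shows that the trade-off has a threshold: once the robustness requirement is relaxed beyond an explicit level, the second row becomes attainable again.

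**Algorithmic Contributions.** Theorem 4.1 attains the last row without tuning to either unknown. The usual error bound for a debiased estimate of a policy's value has a second-order term of size $\kappa d/N$, which would cancel any gain. We show that the large part of this error has a known sign for the relevant policies. The estimate is then a valid lower bound at a cost of about $(\kappa+d)/N$.

**Paper Organization.** Section 2 defines the setting and Section 3 derives the algorithm. Section 4 states the guarantees, Section 5 discusses earlier work, and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

The prompt set $\mathcal X$ and the response set $\mathcal A$ are finite. The prompt distribution $\nu_0$ and the reference policy $\pi_{\rm ref}$ have full support. The latent reward $r^\star$ belongs to a known finite class $\mathcal R$ of functions $\mathcal X\times\mathcal A\to[0,R]$, where $R\ge1$. For a fixed $\beta\ge0$, the objective is
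$$J(\pi;r)=\mathbb E_{x\sim\nu_0}\Big[\mathbb E_{a\sim\pi(\cdot|x)}r(x,a)-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big],\qquad J(\pi)=J(\pi;r^\star).$$

Write $\Delta_r(x,a,a')=r(x,a)-r(x,a')$. The data come from i.i.d. tuples $(x_i,a_i,a_i',z_i,y_i)$, where
$$x\sim\nu_0,\qquad a,a'\overset{\rm iid}\sim\pi_{\rm ref}(\cdot|x),\qquad z\sim\mathrm{Bern}\big(\sigma(\Delta_{r^\star}(x,a,a'))\big),$$
$\sigma$ is the sigmoid, and $y\in\mathbb R$ is the rating gap. The learner sees the prompts and responses. It sees $z_i$ on a fixed set of $N\ge4$ indices and $y_i$ on a fixed set of $M\ge1$ indices. The two sets may overlap arbitrarily. They coincide in the main setting of Viano et al. (2026).

Let $\mathrm{Err}(r)=\mathbb E[(\Delta_r-\Delta_{r^\star})^2]$.

**Definition 2.1 (Accurate ratings).** The ratings are *$(\varepsilon,V)$-accurate* if $y=\Delta_{\hat r}(x,a,a')+\xi$, where $\hat r$ takes values in $[0,R]$, $\mathrm{Err}(\hat r)\le\varepsilon^2$, and $\mathbb E[e^{t\xi}\mid x,a,a']\le e^{t^2V/2}$ for all $t$.

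Taking $V=0$ gives the rating model of RDPO, and taking $\varepsilon=0$ includes that of ML-RDPO. For a number $d\ge\log|\mathcal R|$, define
$$\kappa=1+e^R,\qquad \rho^2=\frac{\kappa d}{N},\qquad E_{\rm rat}=\varepsilon^2+\frac{(V+R^2)d}{M}.$$
The concentrability of a policy is $C^\pi=\mathbb E[w_\pi(x,a)^2]$, where $w_\pi=\pi/\pi_{\rm ref}$. We let $\pi^\star$ be a maximizer of $J$ with the smallest concentrability.

**Definition 2.2 (Robust learner).** A learner is *$K$-robust* if, for every $r^\star\in\mathcal R$ and every conditional law of $y$ given $(x,a,a',z)$, its output satisfies, with probability at least $0.9$,
$$J(\pi)-J(\pi_{\rm out})\le K\sqrt{C^\pi}\,\rho\qquad\text{for all policies }\pi.\tag{1}$$

Pessimistic ranking-only methods have guarantees of this form (Zhan et al., 2023). Theorem 4.1, applied with all ratings replaced by zero, gives (1) with a universal $K$. Robustness thus asks only that consulting the ratings should not void a guarantee available without them.

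**Notation.** The letter $c$ denotes a universal constant whose value may change. Let $A(\pi;r)=J(\pi;r)-J(\pi_{\rm ref};r)$, $A(\pi)=A(\pi;r^\star)$ and $\chi^2(\pi)=C^\pi-1$. A subscript $x$ denotes the same quantity at a single prompt. Define the pair weight
$$u_\pi(x,a,a')=\big(w_\pi(x,a)-w_\pi(x,a')\big)_+ .$$
Exchanging $a$ and $a'$ shows that $\mathbb E[u_\pi^2]=\mathbb E\,\mathrm{Var}(w_\pi\mid x)=\chi^2(\pi)$, and that $\mathbb E[u_\pi\Delta_g]=\mathbb E\,\mathrm{Cov}(w_\pi,g\mid x)$ for every $g$. Hence
$$A(\pi)-A(\pi;r)=\mathbb E[u_\pi(\Delta_{r^\star}-\Delta_r)],\qquad |A(\pi)-A(\pi;r)|\le\sqrt{\chi^2(\pi)\,\mathrm{Err}(r)}.\tag{2}$$

## 3 An Algorithm for Alignment with Untrusted Ratings

Fix $\delta\in(0,1)$. Let $\mathcal G=\{R2^{-j}:j=0,\dots,\lfloor\log_2N\rfloor\}$ and $\ell=\log(8|\mathcal G|/\delta)$. All our upper bounds assume $d\ge\ell$, which can be arranged by enlarging $d$.

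We hold out half of the ranked samples that have a rating and half of those that do not, rounding down. The held-out set $H$ has at least $N/4$ elements. At least $N/2$ rankings and $M/2$ ratings remain for training.

### 3.1 Fitting the Reward

Let $\mathcal L_{\rm rank}(r)$ be the Bradley–Terry negative log-likelihood of the training rankings. Let $\mathcal L_{\rm rat}(r)=\sum_i(y_i-\Delta_r(x_i,a_i,a'_i))^2$, summed over the training ratings. ML-RDPO minimizes a weighted sum of these losses. We use the first as a constraint:
$$\tilde r\in\arg\min\Big\{\mathcal L_{\rm rat}(r):\ r\in\mathcal R,\ \ \mathcal L_{\rm rank}(r)\le\min_{r'\in\mathcal R}\mathcal L_{\rm rank}(r')+4d\Big\}.\tag{3}$$
Write $p=\sigma(\Delta_{\tilde r})$, $q=1-p$, $p^\star=\sigma(\Delta_{r^\star})$ and $q^\star=1-p^\star$.

**Lemma 3.1.** For arbitrary ratings, with probability at least $1-e^{-\ell}$,
$$\mathbb E(p-p^\star)^2\le16d/N\qquad\text{and}\qquad\mathrm{Err}(\tilde r)\le256\rho^2.\tag{4}$$
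If the ratings are $(\varepsilon,V)$-accurate, then with probability at least $1-2e^{-\ell}$ we have both (4) and $\mathrm{Err}(\tilde r)\le\bar E:=256\min\{E_{\rm rat},\rho^2\}$.

The reward can therefore be estimated at the better of the two rates without knowing which is better. One additional number turns this estimate into an equally good policy.

**Proposition 3.2.** Suppose that $\mathrm{Err}(\tilde r)\le\bar E$.

(a) A maximizer of $A(\pi;\tilde r)-\sqrt{\chi^2(\pi)\bar E}$ has suboptimality at most $2\sqrt{C^\pi\bar E}$ against every $\pi$.

(b) A maximizer $\pi_C$ of $A(\pi;\tilde r)$ subject to $C^\pi\le C$ has suboptimality at most $2\sqrt{C\bar E}$ against every $\pi$ with $C^\pi\le C$.

Both claims follow by applying (2) to the output and to the comparator. Part (a) needs $\bar E$ and part (b) needs $C$. With neither available, the learner has to determine from the rankings how far it can safely optimize $\tilde r$.

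### 3.2 A One-Sided Certificate

For a pair weight $u\ge0$, define
$$D(u)=\mathbb E[u(\Delta_{r^\star}-\Delta_{\tilde r})],\qquad T(u)=\frac1{|H|}\sum_{i\in H}u_i\,\frac{z_i-p_i}{p_iq_i},$$
where a subscript $i$ means evaluation at $(x_i,a_i,a_i')$. By (2), $D(u_\pi)$ is the correction to the predicted advantage of $\pi$. The statistic $T(u)$ is its first-order estimate.

Let $\psi(t)=t-1-\log t\ge0$. Since $\Delta_{r^\star}-\Delta_{\tilde r}=\log(p^\star/p)-\log(q^\star/q)$, we have the exact identity
$$\mathbb E\Big[\frac{z-p}{pq}\,\Big|\,x,a,a'\Big]=\frac{p^\star}p-\frac{q^\star}q=(\Delta_{r^\star}-\Delta_{\tilde r})+\psi\Big(\frac{p^\star}p\Big)-\psi\Big(\frac{q^\star}q\Big).\tag{5}$$
If $\Delta_{\tilde r}\ge0$, then $p\ge1/2$ and only the last remainder can be exponentially large. That remainder is subtracted, so it can only make the estimate conservative. It also compensates for the extra variance caused by a wrong $\tilde r$.

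**Lemma 3.3.** Condition on training data satisfying (4). Let $u$ be determined by these data, take values in $[0,U]$, and vanish wherever $\Delta_{\tilde r}<0$. With probability at least $1-2e^{-\ell}$,
$$-W-\frac{2U\kappa\,\mathrm{Err}(\tilde r)}{R^2}\ \le\ T(u)-D(u)\ \le\ W,\qquad W=c\sqrt{\frac{\kappa\ell\,\mathbb E[u^2]}{N}}+cU\,\frac{Rd+\kappa\ell}{N}.$$

In $W$, the quantities $\kappa$ and $d$ are never multiplied.

### 3.3 Certified Rating Optimization (CRO)

Lemma 3.3 applies to policies whose density ratio is bounded and increases with $\tilde r$. The mixed KL and $\chi^2$ regularization of Huang et al. (2024) produces such policies. Let $c_0$ be a sufficiently large universal constant, and put
$$B=\frac{R^2d+R\kappa\ell}{N}.$$

**Algorithm 1 (CRO).**

1. Compute $\tilde r$ from (3).
2. For each $\lambda\in\mathcal G$, let $\pi_\lambda(\cdot|x)$ maximize $A_x(\pi;\tilde r)-\lambda\chi_x^2(\pi)$ at every prompt $x$. Set $G_\lambda(x)=A_x(\pi_\lambda;\tilde r)-\frac\lambda2\chi^2_x(\pi_\lambda)$.
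3. Return the policy $\pi_\lambda$ with the largest value of
$$\mathrm{Score}(\lambda)=\frac1{|H|}\sum_{i\in H}G_\lambda(x_i)+\max\Big\{-\frac{c_0\rho^2}{\lambda},\ \ T(u_{\pi_\lambda})-\frac{c_0B}{\lambda}\Big\}.$$

The first entry of the maximum is ordinary pessimism, and the second is the certificate. The algorithm does not use $\varepsilon$, $V$, $\nu_0$ or the comparator's concentrability.

## 4 Theoretical Results

### 4.1 Theoretical Guarantees for CRO

**Theorem 4.1.** For arbitrary ratings, with probability at least $1-\delta$, the output of CRO satisfies $J(\pi)-J(\pi_{\rm out})\le c\sqrt{C^\pi}\rho$ for all $\pi$. If the ratings are $(\varepsilon,V)$-accurate, then with probability at least $1-\delta$, for all $\pi$,
$$J(\pi)-J(\pi_{\rm out})\le c\sqrt{C^\pi\Lambda_+},\qquad\Lambda_+=\min\Big\{\frac{\kappa d}N,\ \ \frac{\kappa E_{\rm rat}}R+\frac{R^2d+R\kappa\ell}N\Big\}.$$

The proof is in Appendix A.3. The theorem holds for every $\beta\ge0$. With $\delta=0.1$, its first claim says that CRO is $K$-robust for a universal $K$.

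### 4.2 Lower Bounds for Every Robust Learner

The next theorem has four cases. The first two account for the bias of the ratings and for their finite number. The last two apply even to unlimited perfect ratings. Define
$$m_1=\frac\kappa R\min\Big\{\frac{\varepsilon^2}R,\frac dN\Big\},\qquad m_2=\frac\kappa R\min\Big\{\frac{(1+V/R)d}M,\frac dN\Big\},\qquad m_3=\frac\kappa N,\qquad m_4=\frac dN.$$

**Theorem 4.2.** There is a universal constant $c_\ast$ with the following property. Let $R\ge10$, $d\ge c_\ast$, $K,C\ge1$ and $0\le\beta\le1/(100\log(CN))$. Fix $j\in\{1,2,3,4\}$, put $\eta=\min\{1,\sqrt{Cm_j}\}$, and suppose that
$$\eta\ge c_\ast K\rho\qquad\text{and}\qquad C\ge K^2\kappa\eta.\tag{6}$$
Then there exist $\nu_0$, $\pi_{\rm ref}$ and a class with $\log|\mathcal R|\le d$ for which the following holds. For every $K$-robust learner, there are $r^\star\in\mathcal R$ with $C^{\pi^\star}\le C$ and $(\varepsilon,V)$-accurate ratings such that
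$$J(\pi^\star)-J(\pi_{\rm out})\ge\eta/c_\ast\qquad\text{with probability at least }1/2.$$
For $j\ge2$, these ratings are $\Delta_{r^\star}$ plus independent $\mathcal N(0,V)$ noise.

Moreover, if $\beta=0$, $j\le3$ and $C\ge K^2\kappa d\eta$, the conclusion holds even when (1) is required only for $\pi=\pi^\star$.

The proof is in Appendix A.4. The learner may be randomized and may depend on $\nu_0$, $\varepsilon$, $V$ and $C$.

**Corollary 4.3 (Minimax rate).** Let $\delta=0.1$, $R\ge10$, $d\ge\max\{c_\ast,\ell\}$ and $0\le\beta\le1/(100\log(CN))$. Let $K\ge1$ be at least the constant of Theorem 4.1, and suppose that $C\ge c_\ast^2K^2\kappa$ and $N\ge c_\ast^2K^2\kappa d$. Set
$$\Lambda=\kappa\min\Big\{E_{\rm rat},\frac dN\Big\}+\frac{\kappa+d}{N}.$$
Consider instances with $\log|\mathcal R|\le d$, $C^{\pi^\star}\le C$ and $(\varepsilon,V)$-accurate ratings. The smallest suboptimality that a $K$-robust learner can guarantee on them with probability $0.9$ lies between
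$$c^{-1}\min\big\{1,\sqrt{C\Lambda/R^3}\big\}\qquad\text{and}\qquad cR\sqrt{\ell\,C\Lambda}.$$

*Proof.* Apply Theorem 4.2 with $m=\max_jm_j$. Condition (6) holds because $m\ge d/N$. Also, $\Lambda\le R^2m_1+R^3m_2+m_3+m_4\le4R^3m$. The upper bound follows from Theorem 4.1 and $\Lambda_+\le R^2\ell\Lambda$. ∎

A direct comparison gives $\Lambda_+\le Rm_1+R^2m_2+R\ell m_3+R^2m_4$. When $Cm\le1$, the two theorems therefore differ by a factor of only $O(R\sqrt\ell)$.

**No exponential acceleration from one rating per comparison.** Take $M=N$ and $\varepsilon=V=0$, so that every training pair carries its exact reward gap. Proposition 3.2 gives the rate $\sqrt{CR^2d/N}$. In the regime of Corollary 4.3, case $j=2$ shows that every robust learner has suboptimality of order at least
$$\min\Big\{1,\sqrt{\frac{C\,e^Rd}{RN}}\Big\}.$$
This case uses robustness to ratings that are correlated with the preference bit, as can happen when one annotator supplies both. The other three cases use only ratings of the form $\Delta_{\hat r}+\xi$, with a fixed $\hat r$ and independent noise. In particular, case $j=1$ gives the same bound at $\varepsilon^2=Rd/N$, even if the learner is given $\hat r$ everywhere.

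**Why the rating error is amplified.** Suppose that the ratings place a response about $R$ above the typical one. The main evidence on the size of this gap comes from upsets, which occur with probability about $e^{-R}$. An excess of upsets has two explanations. The ratings may be badly wrong on a fraction $e^{-R}$ of the prompts, which is harmless. They may instead be wrong by a constant on all of these prompts, which is harmful. A robust learner that cannot distinguish the two explanations must act on the second.

**Acceleration from abundant ratings.** Take unbiased ratings with $V=O(1)$ and a target suboptimality $\alpha$, and ignore powers of $R$ and $\ell$. With trust, $N+\kappa M\gtrsim C\kappa d/\alpha^2$ suffices. For a robust learner, the necessary and sufficient conditions in the regime of Corollary 4.3 are
$$N+M\gtrsim\frac{C\kappa d}{\alpha^2}\qquad\text{and}\qquad N\gtrsim\frac{C(\kappa+d)}{\alpha^2}.$$

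> **The value of a rating.** In the worst case, a trusted rating does the work of $e^R$ rankings and an untrusted rating does the work of one. Enough untrusted ratings reduce the number of rankings needed by a factor of $\min\{e^R,d\}$, and by no more.

### 4.3 The Threshold Between Robustness and Acceleration

The lower bound $\eta/c_\ast$ does not decrease with $K$ as long as (6) holds. The next result shows that the first condition in (6) marks a real transition.

**Theorem 4.4.** Let $\delta=0.1$. There is a universal constant $c_2$ such that, for every $K\ge c_2$ and $C\ge1$, some $K$-robust learner has the following property. If the ratings are $(\varepsilon,V)$-accurate and $C\Lambda_+\le K^2\rho^2/c_2$, then with probability at least $0.9$,
$$J(\pi)-J(\pi_{\rm out})\le32\sqrt{C\min\{E_{\rm rat},\rho^2\}}\qquad\text{whenever }C^\pi\le C.$$
The learner uses $C$, $K$ and $\nu_0$, but not $\varepsilon$ or $V$.

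The proof is in Appendix A.5. Suppose that $C\Lambda\le1$ and that the second condition in (6) holds. Up to powers of $R$ and $\ell$, relaxing robustness then gains nothing while $K\rho\ll\sqrt{C\Lambda}$, and it restores the trusted rate once $K\rho\gg\sqrt{C\Lambda}$.

## 5 Related Work

The closest work is Viano et al. (2026), from which we take the setting, the two rating models and the two losses in (3). Our lower bound is consistent with their theorems, because their hyperparameters depend on the instance. Ratings also appear in the objectives of Amini et al. (2024) and Fisch et al. (2024). Ji et al. (2023) compare learning from biased ratings with learning from preferences. For rankings alone, Zhan et al. (2023) use likelihood confidence sets like the one in (3), and Huang et al. (2024) introduced the regularizer in Algorithm 1. Chen et al. (2025) avoid the factor $e^R$ by collecting comparisons online.

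Obstacles to adaptation are known in other settings. Lee et al. (2022) show that offline model selection over nested linear classes cannot balance approximation error, complexity and coverage simultaneously, although any two can be balanced. Proposition 3.2 and Theorem 4.2 have the same qualitative form. Their lower bound exhibits an unbounded loss relative to an oracle, whereas ours identifies the attainable rate and the role of the Bradley–Terry link. Cheung and Lyu (2024) prove an impossibility result for online bandits given offline data with no known bound on its bias. The contrast between adaptive estimation and adaptive confidence statements is classical (Low, 1997). Goldwasser et al. (2021) ask when verifying a hypothesis is cheaper than learning one, and Dorner et al. (2025) limit the savings that automatic judges offer in evaluation.

The statistic $T$ is a one-step correction, as in doubly robust evaluation (Dudík et al., 2011). Lower bounds obtained from tangents to a convex function appear in Nguyen et al. (2010), and selection by a held-out lower bound appears in Thomas et al. (2015). Our lower bound combines soft covering (Wyner, 1975) with moment matching. It is related in spirit to Balakrishnan et al. (2023), who show that second-order bias is unavoidable in structure-agnostic estimation.

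## 6 Conclusions

We determined, up to powers of $R$ and $\log\log N$, what ratings offer to a learner that must keep the ranking-only guarantee. The exponential improvement from one rating per comparison requires trusting the ratings. Without trust, a substantial gain remains only when the ratings are accurate and much more numerous than the rankings, and CRO attains that gain.

Our lower bound requires a small $\beta$ and does not cover $C<K^2\kappa\eta$. Our upper bound assumes that responses are drawn from $\pi_{\rm ref}$, as do the single-policy results of Viano et al. (2026). The results are statistical, and we have not evaluated CRO on language models. Closing the remaining factor $R\sqrt\ell$ and treating other data policies are open problems.

## References

- A. Amini, T. Vieira, R. Cotterell. Direct preference optimization with an offset. Findings of ACL, 2024.
- S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.
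- M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
- W. C. Cheung, L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. ICML, 2024.
- F. Dorner, V. Nastl, M. Hardt. Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. ICLR, 2025.
- M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML, 2011.
- A. Fisch et al. Robust preference optimization through reward model distillation. Preprint, 2024.
- S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
- A. Huang et al. Correcting the mythos of KL-regularization: direct alignment without overoptimization via chi-squared preference optimization. arXiv:2407.13399, 2024.
- X. Ji, H. Wang, M. Chen, T. Zhao, M. Wang. Provable benefits of policy learning from human preferences in contextual bandit problems. arXiv:2307.12975, 2023.
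- J. N. Lee, G. Tucker, O. Nachum, B. Dai. Model selection in batch policy optimization. ICML, 2022. arXiv:2112.12320.
- M. Low. On nonparametric confidence intervals. Annals of Statistics, 1997.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.
- R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. NeurIPS, 2023.
- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- L. Viano, R. Zhou, Y. Sun, M. Namazifar, V. Cevher, S. Sabach, M. Ghavamzadeh. Direct preference optimization with rating information: practical algorithms and provable gains. arXiv:2602.00603, 2026.
- A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
- W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.
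- B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML, 2023.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 3.1

**Rankings.** Let $n'\ge N/2$ be the number of training rankings. Let $h^2(r)$ be the expected squared Hellinger distance between the preference laws of $r$ and $r^\star$, normalized as in Lemma B.1. Then
$$\mathbb E\exp\Big(\tfrac12\big[\mathcal L_{\rm rank}(r^\star)-\mathcal L_{\rm rank}(r)\big]\Big)=\big(1-h^2(r)/2\big)^{n'}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-d}$,
$$\mathcal L_{\rm rank}(r^\star)-\mathcal L_{\rm rank}(r)\le4d-n'h^2(r)\qquad\text{for all }r\in\mathcal R.$$
On this event $r^\star$ is feasible in (3), and every feasible $r$ has $h^2(r)\le8d/n'\le16d/N$. Lemma B.1(a) gives (4).

**Ratings.** Fix $r\in\mathcal R$, and put $g=\Delta_r-\Delta_{r^\star}$ and $b=\Delta_{\hat r}-\Delta_{r^\star}$. The excess squared loss of $r$ over $r^\star$ on one sample is
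$$g^2-2g(b+\xi)\ge-Z,\qquad Z:=2g\xi+2b^2-g^2/2.$$
Let $t=1/(8(V+R^2))$. Since $|g|,|b|\le2R$, both $2tb^2$ and $tg^2/4$ lie in $[0,1]$. On that interval, $e^s\le1+2s$ and $e^{-s}\le1-s/2$. Therefore
$$\mathbb Ee^{tZ}\le\mathbb Ee^{2tb^2-tg^2/4}\le1+4t\varepsilon^2-t\,\mathrm{Err}(r)/8.$$
There are at least $M/2$ training ratings. If $\mathrm{Err}(r)>256E_{\rm rat}$, Markov's inequality gives $\mathbb P(\mathcal L_{\rm rat}(r)\le\mathcal L_{\rm rat}(r^\star))\le e^{-2d}$. A union bound and the feasibility of $r^\star$ finish the proof. ∎

### A.2 Proof of Lemma 3.3

Let $\Phi=\mathbb E[u\,\psi(p^\star/p)]$ and $\Psi=\mathbb E[u\,\psi(q^\star/q)]$. By (5), $\mathbb ET(u)=D(u)+\Phi-\Psi$. On the support of $u$ we have $p\ge1/2$, so Lemma B.1(b,c) and (4) give
$$0\le\Phi\le\frac{128\,URd}N,\qquad0\le\Psi\le\frac{U\kappa\,\mathrm{Err}(\tilde r)}{R^2}.$$

Let $S=(z-p)/(pq)$, so that $|S|\le\kappa$. For all $t>0$ we have $t\le2+2\psi(t)$. Hence, on the support of $u$,
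$$\mathbb E[S^2\mid x,a,a']=\frac{p^\star}{p^2}+\frac{q^\star}{q^2}\le4+\kappa\frac{q^\star}q\le4\kappa\big(1+\psi(q^\star/q)\big).$$
It follows that $\mathbb E[(uS)^2]\le4\kappa(\mathbb E[u^2]+U\Psi)$. Let $n=|H|\ge N/4$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|T(u)-\mathbb ET(u)|\le\sqrt{\frac{8\kappa\ell(\mathbb E[u^2]+U\Psi)}n}+\frac{2U\kappa\ell}n\le\sqrt{\frac{8\kappa\ell\,\mathbb E[u^2]}n}+\Psi+\frac{4U\kappa\ell}n.$$
In the upper bound on $T(u)-D(u)$, this $\Psi$ cancels the $-\Psi$ in the mean. In the lower bound, the two add to $-2\Psi$. ∎

### A.3 Proof of Theorem 4.1

**The certificate applies.** Fix $\lambda\in\mathcal G$ and a prompt, and write $w=w_{\pi_\lambda}$. If $w(a)>w(a')$, moving a little mass from $a$ to $a'$ cannot increase the objective that defines $\pi_\lambda$. This move does not increase the KL term, so differentiating gives
$$\Delta_{\tilde r}(x,a,a')\ge2\lambda\big(w(a)-w(a')\big).$$
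Thus $u_{\pi_\lambda}$ vanishes where $\Delta_{\tilde r}<0$ and is at most $U=R/\lambda$. Comparing $\pi_\lambda$ with $\pi_{\rm ref}$ also shows that $G_\lambda(x)\in[0,R]$.

We work on the event where, for every $\lambda\in\mathcal G$, the conclusions of Lemmas 3.1 and 3.3 hold and the held-out average of $G_\lambda$ is within $\tau=R\sqrt{2\ell/N}$ of its mean $\bar G_\lambda$. By Hoeffding's inequality, this event fails with probability at most $(2+6|\mathcal G|)e^{-\ell}\le\delta$.

Abbreviate $\tilde E=\mathrm{Err}(\tilde r)$, $\chi_\lambda^2=\chi^2(\pi_\lambda)$, $D_\lambda=D(u_{\pi_\lambda})$ and $T_\lambda=T(u_{\pi_\lambda})$. From (2), Lemma 3.3 and the AM–GM inequality,
$$A(\pi_\lambda)=\bar G_\lambda+\frac\lambda2\chi_\lambda^2+D_\lambda,\qquad|D_\lambda|\le\frac\lambda4\chi^2_\lambda+\frac{\tilde E}\lambda,\tag{7}$$
$$-\frac\lambda4\chi_\lambda^2-\frac{c(B+\kappa\tilde E/R)}\lambda\le T_\lambda-D_\lambda\le\frac\lambda4\chi^2_\lambda+\frac{cB}\lambda.\tag{8}$$

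**Scores are lower bounds.** We have $\tilde E\le256\rho^2$. For $c_0$ large enough, (7) and (8) show that both entries of the maximum in the score are at most $D_\lambda+\lambda\chi^2_\lambda/4$. Hence $\mathrm{Score}(\lambda)-\tau\le A(\pi_\lambda)$. Also $A(\pi_\lambda)\ge-2R$, because $A(\pi_\lambda;\tilde r)\ge0$ and both rewards lie in $[0,R]$. Therefore
$$A(\pi_{\rm out})\ge\hat L:=\max\Big\{-2R,\ \max_{\lambda}\mathrm{Score}(\lambda)-\tau\Big\}.$$

**Some score is large.** Put $\tilde\Lambda=\min\{\rho^2,B+\kappa\tilde E/R\}$. Then $\tilde E\le256\tilde\Lambda$. Since $\kappa\ge R^2$ and $d\ge\ell$, we also have $\tilde\Lambda\ge R^2\ell/N$. By (7) and (8),
$$\mathrm{Score}(\lambda)\ge\bar G_\lambda-\frac\lambda2\chi^2_\lambda-\frac{c\tilde\Lambda}\lambda-\tau.$$
For every comparator $\pi$, the definition of $\pi_\lambda$ and (2) give
$$\bar G_\lambda-\frac\lambda2\chi_\lambda^2\ge A(\pi;\tilde r)-\lambda\chi^2(\pi)\ge A(\pi)-2\lambda C^\pi-\frac{\tilde E}\lambda.$$
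Consequently $A(\pi)-\hat L\le2\lambda C^\pi+c\tilde\Lambda/\lambda+2\tau$ for every $\lambda\in\mathcal G$.

If $C^\pi\tilde\Lambda\le R^2$, then $(\tilde\Lambda/C^\pi)^{1/2}\in[R/N,R]$, and we choose a grid point within a factor of two of this value. Otherwise we use $A(\pi)-\hat L\le3R$. In both cases,
$$A(\pi_{\rm out})\ge\hat L\ge A(\pi)-c\sqrt{C^\pi\tilde\Lambda}.\tag{9}$$
We always have $\tilde\Lambda\le\rho^2$. For accurate ratings, Lemma 3.1 gives $\tilde\Lambda\le256\Lambda_+$. ∎

### A.4 Proof of Theorem 4.2

We construct *good* instances, in which the ratings are accurate and a rare response should be played, and *bad* instances, in which robustness forbids playing it. We then show that the two families are nearly indistinguishable.

Let $c_1$ be a small universal constant, fixed at the end, and take $c_\ast\ge100/c_1$. In this proof, the constants $c$ do not depend on $c_1$. Write $m=m_j$, and note that $m\le\rho^2$.

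**Step 1: prompts and responses.** Set
$$\omega=c_1\eta,\qquad\mu_{\mathsf a}=\frac{2\omega}C,\qquad\mu_{\mathsf b}=\begin{cases}10^4K^2\rho^2/\omega,&j\le3,\\1-\mu_{\mathsf a},&j=4.\end{cases}$$
At every prompt, $\pi_{\rm ref}$ gives mass $\mu_{\mathsf a}$ to a risky response $\mathsf a$, mass $\mu_{\mathsf b}$ to a safe response $\mathsf b$, and the remaining mass to an ordinary response $\mathsf o$. For $j=4$, the response $\mathsf o$ is omitted.

Condition (6) gives $\omega\ge100K\rho$ and $C\ge2$. For $j\le3$ we have $\mu_{\mathsf a}\le\mu_{\mathsf b}\le\omega$, so $\mu_{\mathsf a}$ is the smallest mass in all cases. Moreover,
$$\omega\mu_{\mathsf a}\le2c_1^2m,\qquad N\omega\mu_{\mathsf a}\mu_{\mathsf b}\le c\,c_1d.\tag{10}$$
For $j\le3$, the second bound follows from $N\omega\mu_{\mathsf a}\mu_{\mathsf b}=2\cdot10^4K^2\kappa d\,\omega/C$ and (6). For $j=4$, it follows from the first bound. At any prompt, the KL penalty of any policy is at most $\beta\log(1/\mu_{\mathsf a})\le\beta\log(CN)\le1/100$.

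Let $Q=\lfloor e^d/2\rfloor$. With probability $1-\omega$, the prompt is an *idle* prompt at which all rewards vanish. Otherwise it is an *active* prompt $x=(s_1,\dots,s_Q,s'_1,\dots,s'_Q)$. Its bits are independent, with $s_k\sim\mathrm{Bern}(\theta)$ and $s_k'\sim\mathrm{Bern}(1/4)$.

**Step 2: rewards.** The class consists of $r_k^+$ and $r_k^-$ for $k\le Q$. At active prompts, every member assigns reward $R-1$ to $\mathsf b$ and $0$ to $\mathsf o$. For the risky response,
$$r_k^+(x,\mathsf a)=(R-1+g)(1-s_k),\qquad r_k^-(x,\mathsf a)=R-6s_k'.$$
The two families have the same average preference probabilities against $\mathsf b$ and against $\mathsf o$, respectively, when
$$(1-\theta)\sigma(g)+\theta\sigma(1-R)=\tfrac34\sigma(1)+\tfrac14\sigma(-5),\tag{11}$$
$$(1-\theta)\sigma(1-R-g)+\theta/2=\tfrac34\sigma(-R)+\tfrac14\sigma(6-R).\tag{12}$$

The right side of (11) is $0.54996\ldots$, which exceeds $\sigma(1/5)$. For $\theta\in[0,1/100]$, equation (11) therefore has a continuous solution $g(\theta)\in[1/5,1/4]$. We always take $g=g(\theta)$.

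The right side of (12) lies between $e^{6-R}/8$ and $102e^{-R}$. The left side is smaller than the right side at $\theta=0$, and larger at $\theta=204e^{-R}\le1/100$. For $j\le2$, we choose $\theta\le204e^{-R}$ satisfying (12). For $j\ge3$, we set $\theta=0$ and omit the constant bits $s_k$. In all cases, the binary entropy satisfies
$$\mathrm H(\theta)\le\theta\log(e/\theta)\le204Re^{-R}.$$

**Step 3: ratings.** In good instance $k$, the reward is $r_k^+$ and $y=\Delta_{\hat r}+\xi$, with independent noise $\xi\sim\mathcal N(0,V)$. For $j\ge2$, take $\hat r=r_k^+$. For $j=1$, let $\hat r$ be $r_k^+$ with $s_k$ replaced by $0$. This function does not depend on $k$, and (10) gives
$$\mathrm{Err}(\hat r)\le2\omega\mu_{\mathsf a}\theta R^2\le c\,c_1^2\varepsilon^2\le\varepsilon^2.$$
Every good instance thus has accurate ratings. It also has $C^{\pi^\star}\le1+\omega/\mu_{\mathsf a}\le C$.

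The *type* of a sample records its two responses and whether its prompt is active. Its *labels* are $(z,y)$. Let $P_k^+$ be the law of the data in good instance $k$. Define $\bar P^+$ by drawing each sample's labels from their law in a good instance given only the type, independently of all bits.

In bad instance $k$, the reward is $r_k^-$, and $y$ is drawn from its conditional law under $\bar P^+$ given the type and $z$. Let $P_k^-$ be the law of the data, and define $\bar P^-$ by the same averaging.

For $j\ne3$, the matching equations give $\bar P^-=\bar P^+$. For $j=3$, the rating is independent of $z$ given the type, so the two laws differ only on ranked active pairs $\{\mathsf a,\mathsf o\}$. Their total variation distance is then at most $2N\omega\mu_{\mathsf a}\cdot102e^{-R}$. In all cases,
$$\mathrm{TV}(\bar P^-,\bar P^+)\le c\,c_1^2.\tag{13}$$

**Step 4: information.** The divergence $\mathrm{KL}(P_k^\pm\|\bar P^\pm)$ is a sum over samples. Each term is the mutual information, given the type, between the relevant bit and the observed labels. Only active pairs containing $\mathsf a$ exactly once contribute, and these have probability at most $2\omega\mu_{\mathsf a}$.

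In a good instance, such a sample contributes at most $\mathrm H(\theta)$, which is zero for $j\ge3$. If it has only a rating, it contributes zero unless $j=2$. In that case it contributes at most
$$\min\Big\{\mathrm H(\theta),\frac{\theta R^2}{2V}\Big\}\le\frac{cRe^{-R}}{1+V/R}.$$
The second entry bounds the information by the average divergence from the Gaussian law at $s_k=0$. By (10) and the definitions of $m_1$ and $m_2$, we obtain $\mathrm{KL}(P^+_k\|\bar P^+)\le c\,c_1^2d$.

In a bad instance, $s_k'\to z\to y$ is a Markov chain given the type. There are three kinds of contribution.

- A ranked pair $\{\mathsf a,\mathsf b\}$ contributes at most $\log2$.
- For a ranked pair $\{\mathsf a,\mathsf o\}$, let $v\le e^{6-R}$ be the probability that $\mathsf a$ loses given $s'_k$, and let $\bar v$ be its mean. Bounding KL by $\chi^2$ shows that the contribution is at most $\mathrm{Var}(v)/(\bar v(1-\bar v))\le2e^{6-R}$.
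- A sample with only a rating contributes zero unless $j=2$. In that case, data processing gives $I(s'_k;y)\le I(z;y)\le I(s_k;y)$ given the type. The middle quantity is the same in both families by (11) and (12). The last quantity refers to the good instance, in which $z$ and $y$ are independent given $s_k$.

Summing and using (10), we get
$$\mathrm{KL}(P_k^-\|\bar P^-)\le2N\omega\mu_{\mathsf a}(\mu_{\mathsf b}+2e^{6-R})+c\,c_1^2d\le c\,c_1d.$$

Under $\bar P^\pm$, condition on all types and observed labels. The ratios $dP_k^\pm/d\bar P^\pm$ then depend on disjoint sets of independent bits, and each has mean one. Lemma B.2 therefore applies to both families with $I=c\,c_1d$. Any randomness of the learner is included as an independent coordinate of the data.

**Step 5: the learner's decision.** Let $\mathbb E_{\rm act}$ denote the average over active prompts, and define
$$t=\mathbb E_{\rm act}\,\pi_{\rm out}(\mathsf a|x),\qquad\gamma_k=\mathbb E_{\rm act}\big[\pi_{\rm out}(\mathsf a|x)(s'_k-\tfrac14)\big].$$
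Bessel's inequality gives $\sum_k\gamma_k^2\le1$. Hence the set $\mathcal S=\{k:|\gamma_k|>1/100\}$ has at most $10^4$ elements. The comparators below use $\pi_{\rm ref}$ at the idle prompt.

In good instance $k$, compare with the policy that plays $\mathsf a$ when $s_k=0$ and $\mathsf b$ otherwise. Since $J(\pi_{\rm out})\le\omega(R-1+gt)$, we have
$$t\le\tfrac12\quad\Longrightarrow\quad J(\pi^\star)-J(\pi_{\rm out})\ge\omega\big(g(\tfrac12-\theta)-\tfrac1{100}\big)\ge\frac\omega{12}.\tag{14}$$

In bad instance $k$, compare with the policy $\pi_{\mathsf b}$ that plays $\mathsf b$ at active prompts. It satisfies $C^{\pi_{\mathsf b}}\le1+\omega/\mu_{\mathsf b}$, so (1) allows a suboptimality of at most $\omega/50$. However, if $t>1/2$ and $k\notin\mathcal S$, then
$$J(\pi_{\mathsf b})-J(\pi_{\rm out})\ge\omega\Big(\frac t2+6\gamma_k-\frac1{100}\Big)\ge0.18\,\omega.$$
Robustness therefore implies $P_k^-(t>1/2)\le0.1+P_k^-(k\in\mathcal S)$.

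Average this inequality over $k$. Using Lemma B.2 and (13), pass from the bad mixture to $\bar P^-$, then to $\bar P^+$, and then to the good mixture. This gives
$$\frac1Q\sum_kP_k^+(t>\tfrac12)\le0.1+c\,c_1+\frac6d+\frac{10^4e^{d/2}}Q+2\sqrt{\frac{e^{d/2}}Q}.$$
The right side is at most $1/2$ when $c_1$ is small enough and $c_\ast$ is large enough. For some $k$, the conclusion of (14) then holds with probability at least $1/2$. Since $\omega/12\ge\eta/c_\ast$, this proves the main claim.

**Step 6: robustness only against the optimal policy.** Suppose that $\beta=0$, $j\le3$ and $C\ge K^2\kappa d\eta$. Replace the bad family by a single reward with $r^-(x,\mathsf a)=R-2$ at active prompts. Its optimal policy is $\pi_{\mathsf b}$.

Fix $g=1/5$. For $j\le2$, choose $\theta\le2e^{2-R}$ so that the left side of (12) equals $\sigma(2-R)$, again by continuity. For $j=3$, keep $\theta=0$. All bounds for the good instances remain valid.

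Define the bad ratings as in Step 3, with one exception. On pairs $\{\mathsf a,\mathsf b\}$, draw $y$ from its law under $\bar P^+$ given the type, independently of $z$. The resulting law $P^-$ differs from $\bar P^+$ only on ranked active pairs $\{\mathsf a,\mathsf b\}$ and, when $j=3$, on ranked active pairs $\{\mathsf a,\mathsf o\}$. By the stronger condition on $C$,
$$\mathrm{TV}(P^-,\bar P^+)\le2N\omega\mu_{\mathsf a}\mu_{\mathsf b}+c\,c_1^2\le c\,c_1.$$
If $t>1/2$, the suboptimality under $r^-$ exceeds $\omega/2$. Robustness against the optimal policy therefore gives $P^-(t>1/2)\le0.1$. Passing to the good mixture and applying (14) completes the proof. ∎

### A.5 Proof of Theorem 4.4

Run CRO to obtain a policy $\hat\pi$ and the number $\hat L$ in (9). Let $\pi_C$ be the policy of Proposition 3.2(b). Its weight $u_{\pi_C}$ vanishes where $\Delta_{\tilde r}<0$. Otherwise, moving a little mass from $a$ to $a'$ would increase the reward without increasing either divergence.

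Let $c_3$ be a large universal constant, and set
$$\lambda=\frac{K\rho}{c_3C},\qquad U=\frac R\lambda,\qquad u=\min\{u_{\pi_C},U\}.$$
Since $(s-U)_+\le s^2/(4U)$ and $|\Delta_{r^\star}-\Delta_{\tilde r}|\le2R$, we have $|D(u)-D(u_{\pi_C})|\le\lambda C/2$. Define
$$L_C=A(\pi_C;\tilde r)+\max\big\{-16\sqrt C\rho,\ \ T(u)-\lambda C-c_0B/\lambda\big\}.$$
Apply Lemma 3.3 to $u$. The total failure probability is at most $(4+6|\mathcal G|)e^{-\ell}\le\delta$. By (2), (4) and the calculation that gave (8),
$$0\le A(\pi_C)-L_C\le c\min\Big\{\sqrt C\rho,\ \ \lambda C+\frac{B+\kappa\,\mathrm{Err}(\tilde r)/R}\lambda\Big\}.\tag{15}$$

The learner returns $\pi_C$ if $L_C\ge\hat L-K\rho/2$, and returns $\hat\pi$ otherwise. In both cases $A(\pi_{\rm out})\ge\hat L-K\rho/2$. By (9), the learner is $K$-robust once $c_2$ is large enough.

Now suppose that the ratings are accurate and $C\Lambda_+\le K^2\rho^2/c_2$. The right side of (15) is at most $cK\rho\,(c_2^{-1/2}+1/c_3+c_3/c_2)$. Choosing first $c_3$ and then $c_2$ large makes this at most $K\rho/2$. If the learner returns $\hat\pi$, then
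$$A(\hat\pi)\ge\hat L>L_C+K\rho/2\ge A(\pi_C).$$
The output is therefore at least as good as $\pi_C$, and Proposition 3.2(b) gives the bound. ∎

## Appendix B: Technical Lemmas

**Lemma B.1.** Let $s,s^\star\in[-R,R]$ with $R\ge1$. Put $p=\sigma(s)$, $q=1-p$, $p^\star=\sigma(s^\star)$, $q^\star=1-p^\star$, and
$$h^2=(\sqrt p-\sqrt{p^\star})^2+(\sqrt q-\sqrt{q^\star})^2.$$

(a) We have $(p-p^\star)^2\le h^2$ and $(s-s^\star)^2\le16\kappa h^2$.

(b) If $p\ge1/2$, then $\psi(p^\star/p)\le8R(p-p^\star)^2$.

(c) We have $\psi(q^\star/q)\le\kappa(s-s^\star)^2/R^2$.

*Proof.* (a) The first inequality is the standard bound of total variation by Hellinger distance. For the second, let $f(s)=\sqrt{\sigma(s)}-\sqrt{\sigma(-s)}$. On $[-R,R]$,
$$f'(s)=\tfrac12\sqrt{pq}\,(\sqrt p+\sqrt q)\ge(8\kappa)^{-1/2}.$$
Combine this with $(f(s)-f(s^\star))^2\le2h^2$.

(b) The function
$$\frac{\psi(t)}{(t-1)^2}=\int_0^1\frac{1-v}{(1+v(t-1))^2}\,dv$$
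is decreasing in $t$. At $t=1/\kappa$ it is at most $2R$, because $\psi(1/\kappa)\le R$ and $(1-1/\kappa)^2\ge1/2$. Since $p^\star/p\ge1/\kappa$, we obtain $\psi(p^\star/p)\le2R(p^\star-p)^2/p^2$.

(c) Let $t=\log(q^\star/q)$. Then $t\le\log\kappa$, and $|t|\le|s-s^\star|$ because $\log\sigma$ is 1-Lipschitz. The function $(e^t-1-t)/t^2=\int_0^1(1-v)e^{vt}\,dv$ is increasing, and its value at $\log\kappa$ is at most $\kappa/R^2$. ∎

**Lemma B.2 (Soft covering).** Let $P_1,\dots,P_Q$ and $\bar P$ be probability laws with $\mathrm{KL}(P_k\|\bar P)\le I$, and let $L_k=dP_k/d\bar P$. Suppose that under $\bar P$, conditionally on some $\sigma$-field, the $L_k$ are independent with mean one. Let $\mathcal S\subseteq\{1,\dots,Q\}$ be a data-dependent set of size at most $n_0$. For any $d>0$, put $\zeta=2(I+1)/d$. Then
$$\mathrm{TV}\Big(\frac1Q\sum_kP_k,\ \bar P\Big)\le\zeta+\sqrt{\frac{e^{d/2}}Q},\qquad\frac1Q\sum_kP_k(k\in\mathcal S)\le\zeta+\frac{n_0e^{d/2}}Q.$$

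*Proof.* Since $t\log(1/t)\le1$, the negative part of $\log L_k$ has mean at most one under $P_k$. Markov's inequality applied to the positive part gives $P_k(L_k>e^{d/2})\le\zeta$.

Write $L_k=L_k'+L_k''$, where $L_k'=L_k\mathbf 1\{L_k\le e^{d/2}\}$. Then $\mathbb E_{\bar P}L_k''\le\zeta$, and each $L'_k$ has conditional variance at most $e^{d/2}$. Centering both parts at their conditional means gives
$$\mathbb E_{\bar P}\Big|\frac1Q\sum_kL_k-1\Big|\le\sqrt{\frac{e^{d/2}}Q}+2\zeta,$$
which proves the first claim. For the second,
$$\sum_kP_k(k\in\mathcal S)=\mathbb E_{\bar P}\sum_{k\in\mathcal S}L_k\le n_0e^{d/2}+Q\zeta.\qquad∎$$
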